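\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lb}{[\![}
\newcommand{\rb}{]\!]}
\newcommand{\W}{\mathsf W}
\newcommand{\su}{\mathsf u}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sq}{\mathsf q}
\begin{document}
\title{Random singular value spectra of serially correlated time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bouchaud, Laloux, Miceli and Potters computed the singular value spectrum of the whitened correlation matrix of two large unrelated panels. Their formula and its later Tracy--Widom refinements rest on one panel being white in time. We remove this restriction: every series may have its own temporal covariance, stationary or not, and the innovations need not be Gaussian. We determine the spectrum and bound the largest singular value by the value of a convex program. When the optimum is interior, this value is the exact edge and the fluctuations are Tracy--Widom. We show that this is the case for large classes of persistent or heteroskedastic series, and that a serial correlation common to all series moves the edge strictly upwards.
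\end{abstract}

\section{Introduction}

Two unrelated time series can look closely related when each is related to its own past. This has been known since Yule \cite{Yule}, and Bartlett \cite{Bartlett} made it quantitative. Over $T$ dates, the sample correlation of two independent series with autocorrelations $\rho_X(k)$ and $\rho_Y(k)$ has variance about $T^{-1}\sum_k\rho_X(k)\rho_Y(k)$, instead of $1/T$. Inflation rates, interest rates and confidence indexes are all persistent, so the effect matters in economic forecasting.

Dimension is a second source of false correlations. With $N$ inputs and $M$ outputs, some combination of the former will always appear to predict some combination of the latter. Bouchaud, Laloux, Miceli and Potters \cite{BLMP} proposed to whiten both panels and to compare the singular values $s_1\ge s_2\ge\dots$ of their cross-correlation matrix (the sample canonical correlations) with a benchmark for unrelated panels. With $n=N/T$ and $m=M/T$, the continuous part of their benchmark is
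\begin{equation}\label{white}
\rho(s)=\frac{\sqrt{(s^2-\gamma_-)(\gamma_+-s^2)}}{\pi s(1-s^2)},\qquad
\gamma_\pm=\Big(\sqrt{n(1-m)}\pm\sqrt{m(1-n)}\Big)^2,
\end{equation}
and a singular value above $\sqrt{\gamma_+}$ is read as a signal.

Much is now known about this benchmark. For Gaussian samples (\ref{white}) goes back to Wachter \cite{Wachter}, and it was extended to other entry distributions in \cite{YP}. Johnstone \cite{J08} proved that $s_1$ has Tracy--Widom fluctuations in the Gaussian case. Han, Pan and Yang \cite{HPY} proved the same when one panel has independent entries with all moments and the other is arbitrary. Yang \cite{Yang} treated two panels of i.i.d.\ entries with tails $o(x^{-4})$. In time series analysis, Wachter laws also govern cointegration tests \cite{OW}, where a Tracy--Widom limit is known for Gaussian errors \cite{BG}, and the correlations between the past and the future of a white noise \cite{TL}. See \cite{BGreview} for a review.

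In all the results on independent panels just quoted, at least one panel is white in time. This matters, because (\ref{white}) expresses the freeness of two projections, and independence alone does not give freeness. Here we let both panels be serially correlated. We obtain the new benchmark spectrum, its upper edge, and the law of the top singular values. To our knowledge the edge and its fluctuations were not available even for two Gaussian AR(1) panels. We assume that all moments are finite, so we do not improve on the tail condition of \cite{Yang}.

Several ingredients come from elsewhere. Fixed point equations for vectors with individual covariances appear in \cite{WCDS}, and are solved by contraction in \cite{LC}. Our formula for the edge is in the spirit of Lehner \cite{Lehner}. The use of a Perron vector, and the passage from mean square to uniform bounds, follow \cite{AEK}. Green function comparison and fluctuation averaging are due to Erd\H os, Yau and Yin \cite{EYY}. Deforming a model while keeping its edge and scale fixed is the strategy of Lee and Schnelli \cite{LS} and of Fan and Johnstone \cite{FJ}, who treat vectors with a common covariance. We use a different deformation, which allows individual covariances. We obtain the cancellations it requires from an algebraic, and rigorous, form of the replica method of \cite{EJ}.

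We first set up the model, then state and prove the central result, and then apply it to persistent series. The edge comparison is carried out in the Appendix.

\section{Formulation of the problem}

Fix $\tau\in(0,1)$ and assume $\tau\le n,m\le1-\tau$. The inputs are numbered $i\le N$ and the outputs $N<i\le N+M$. Series $i$ is the vector $L_i\xi_i\in\R^T$, where $L_i$ is deterministic and $\xi_i=(\xi_{ik})_k$ is a finite or infinite sequence. The $\xi_{ik}$ are real and independent, with mean zero and variance one, and each of their moments is bounded uniformly in $i,k,T$. The temporal covariances are only required to satisfy
\begin{equation}\label{cov}
\tau\le\Gamma_i:=L_iL_i^\top\le\tau^{-1}.
\end{equation}
Let $P_X,P_Y$ be the orthogonal projections on the spans of the inputs and of the outputs. The singular values of the whitened cross-correlation matrix are, apart from zeros, those of $P_YP_X$. They depend only on the spans, so the observed variables may be arbitrary invertible mixtures of the series within each panel. Removing sample means is also covered: it amounts to composing each $L_i$ with a projection and lowering $T$ by one.

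We work in $\R^T\oplus\R^T$. For an input put $x_i=T^{-1/2}L_i\xi_i\oplus0$ and $C_i=\Gamma_i\oplus0$. For an output use the second summand. Let $Z$ be the matrix with columns $x_i$, and let $J$ exchange the two summands. The compression of $J$ to the range of $Z$ has eigenvalues $\pm s_k$ and $0$. Hence, for $s>0$,
\begin{equation}\label{count}
\#\{k:s_k>s\}=\text{number of negative eigenvalues of }Z^\top(J+s)Z .
\end{equation}

We write $\la B\ra=T^{-1}\Tr B$, $\av_i=T^{-1}\sum_i$ and $(u,v)=\av_iu_iv_i$. The Frobenius norm is $\|B\|_2$. Positive constants $c,C$ do not depend on $T$, and $A\asymp B$ means $cB\le A\le CB$. We write $A\prec B$, or $A=O_\prec(B)$, if $\mathbb P(|A|>T^\epsilon B)\le T^{-r}$ for all fixed $\epsilon,r>0$ and large $T$. Such bounds are uniform in indices and in deterministic parameters. Whenever we take expectations of them, the variables have moments bounded by powers of $T$, so the bounds pass to every $L^r$ norm.

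The following facts hold for any $N+M$ vectors $x_i=T^{-1/2}L_i\xi_i$ of dimension $O(T)$ with bounded $C_i=L_iL_i^\top$. If $B$ is independent of $x_i$, then
\begin{equation}\label{conc}
x_i^\top Bx_i-\la BC_i\ra\prec\frac{\|B\|_2}{T},\qquad
\|Bx_i\|\prec\frac{\|B\|_2}{\sqrt T},\qquad \|Z\|\prec1 .
\end{equation}
The first two follow from the inequality $\|\xi^\top A\xi-\Tr A\|_{L^r}\le C_r\|A\|_2$ \cite[Lemma B.26]{BS}. The third follows from $\|x_i\|\prec1$ and the matrix Chernoff bound \cite{Tropp}. Next, for $K$ symmetric and $\Lambda$ diagonal, set
\begin{equation}\label{HGR}
H=Z^\top KZ-\Lambda,\qquad G=(H-z)^{-1},\qquad R=K-KZGZ^\top K .
\end{equation}
A superscript $(i)$ means that column $i$ is deleted. Schur's formula gives $KZGe_i=G_{ii}R^{(i)}x_i$ and
\begin{gather}
1/G_{ii}=x_i^\top R^{(i)}x_i-\Lambda_{ii}-z,\qquad
R=R^{(i)}-G_{ii}R^{(i)}x_ix_i^\top R^{(i)},\label{schur}\\
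R=K-K\sum_iG_{ii}x_ix_i^\top R^{(i)}.\label{master}
\end{gather}

\section{Singular values without freeness}

We attach an unknown $y_i>0$ to each series and put
\[
\Sigma=\Sigma(y)=\av_i C_i/y_i=U\oplus V .
\]
The bulk of the spectrum is described, for $h>0$, by the system
\begin{equation}\label{bulk}
y_i=\la C_i(\Theta_X\oplus\Theta_Y)\ra,\qquad
\begin{aligned}\Theta_X&=\big(h+U+(h+V)^{-1}\big)^{-1},\\ \Theta_Y&=\big(h+V+(h+U)^{-1}\big)^{-1}.\end{aligned}
\end{equation}
For the edge, let $K=J+s$. Call $(y,s)$ \emph{admissible} if $\Sigma^{-1}+K>0$, and then define
\begin{equation}\label{Pi}
\Pi=(1+K\Sigma)^{-1}K=\Sigma^{-1}-\Sigma^{-1}(\Sigma^{-1}+K)^{-1}\Sigma^{-1},\qquad F_i(y,s)=\la\Pi C_i\ra .
\end{equation}
Call an admissible point \emph{feasible} if $F_i(y,s)\ge y_i$ for all $i$, and set
\begin{equation}\label{edge}
s_+=\inf\{s:\ (y,s)\text{ is feasible for some }y\}.
\end{equation}
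We shall see that this is a convex program. A point is \emph{interior} if $y_i\ge c$ for all $i$ and $\Sigma^{-1}+K\ge c$, with $c$ independent of $T$. The edge is \emph{regular} if, for all large $T$, the infimum is attained at an interior point.

At a feasible point put $t_{ij}=\la\Pi C_i\Pi C_j\ra/(y_iy_j)$ and $(tu)_i=\av_jt_{ij}u_j$. Let $v>0$ be the Perron vector of $t$, with $(v,v)=1$, and define
\begin{equation}\label{scale}
C_v=\av_i\frac{v_iC_i}{y_i},\qquad
\kappa=\av_iv_i^3-\la(\Pi C_v)^3\ra,\qquad
\beta=\la(1+\Sigma K)^{-1}C_v(1+K\Sigma)^{-1}\ra .
\end{equation}
Finally, let $\mathfrak a_1>\mathfrak a_2>\dots$ be the Airy$_1$ process, the limit of the rescaled top eigenvalues of the GOE. Each $\mathfrak a_k$ has a continuous law, that of $\mathfrak a_1$ is the Tracy--Widom law, and $\mathfrak a_k\to-\infty$. The central result is the following.

\begin{theorem}\label{main}
(a) For fixed $h>0$ and large $T$, the system (\ref{bulk}) has a unique positive solution, and
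\begin{equation}\label{eta}
\la(1+h^{-2}P_XP_Y)^{-1}\ra=n+\frac{1-n-m}{1+h^2}+h\la\Theta_X\ra+O_\prec(T^{-1/2}).
\end{equation}
(b) If $n+m\le1-\tau$, then $\mathbb P(s_1>s_++\epsilon)\to0$ for every $\epsilon>0$.

\noindent(c) If moreover the edge is regular, then $\kappa,\beta\asymp1$ at the interior optimum, and for every fixed $k$,
\[
\beta\kappa^{-1/3}T^{2/3}\,(s_1-s_+,\dots,s_k-s_+)\ \Longrightarrow\ (\mathfrak a_1,\dots,\mathfrak a_k).
\]
\end{theorem}

The left side of (\ref{eta}) is the $\eta$-transform used in \cite{BLMP}. Whenever the right side converges for all $h$, the empirical spectrum therefore converges almost surely to the law with that transform. For $\Gamma_i=I$ the system reduces to a quadratic equation, and the right side becomes
\[
\frac{h^2+2-n-m+\sqrt{(h^2+\gamma_-)(h^2+\gamma_+)}}{2(1+h^2)},
\]
which gives back (\ref{white}). If also $n=m$, one finds $s_+=2\sqrt{n(1-n)}$ and $\kappa^{1/3}/\beta=(1-s_+^2)^{2/3}(2s_+)^{-1/3}$, in agreement with \cite{J08,Yang}.

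Some condition is needed in (c). Take Gaussian series with $\Gamma_i=I+bee^\top$, where $e$ is a unit vector and $b$ a large constant. Both spans nearly contain $e$, so $s_1$ is close to $1$. Their intersections with $e^\perp$ are as in the white case, so $s_3\le\sqrt{\gamma_+}+o(1)$. Section 4 gives conditions on the $\Gamma_i$ that imply regularity.

\paragraph{Proof of (a).}
Let $R$ be the resolvent at $\ii h$ of the compression of $J$ to the orthogonal complement of the range of $Z$, extended by zero. Its first diagonal block is
\begin{equation}\label{R11}
R_{11}=\ii h\,(h^2+P_X^\perp P_Y^\perp P_X^\perp)^{-1}P_X^\perp,
\end{equation}
and the second is similar. Thus $\bar y_i=\E\la RC_i\ra/\ii$ is real and $\bar y_i\asymp1$. Deleting a column changes $R$ by a matrix of rank at most one and norm at most $2/h$. The bounded differences inequality gives $\la RC_i\ra=\ii\bar y_i+O_\prec(T^{-1/2})$.

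By (\ref{conc}), each $x_i$ is at distance at least $c$ from the span of the others, outside an event of probability smaller than any power of $T$. Then $R$ is given by (\ref{HGR}) with $K=(J-\ii h)^{-1}$ and $\Lambda=z=0$. Put $\bar\Pi=(J-\ii h-\ii\Sigma(\bar y))^{-1}$, which has norm at most $1/h$. For a bounded deterministic $B$, multiply (\ref{master}) by $B\bar\Pi K^{-1}$ and take the trace. Using (\ref{conc}) and (\ref{schur}) we get
\begin{equation}\label{approx}
\la RB\ra=\la\bar\Pi B\ra+O_\prec(T^{-1/2}).
\end{equation}
The diagonal blocks of $\bar\Pi$ are $\ii\Theta_X(\bar y)$ and $\ii\Theta_Y(\bar y)$. So $\bar y$ solves (\ref{bulk}) up to $O_\prec(T^{-1/2})$.

Use the distance $\max_i|\log(y_i/y_i')|$. Suppose $y,y'$ are at distance $r>0$ and $\|\Sigma(y)\|,\|\Sigma(y')\|\le b$. Then
\[
e^{-r'}(h+\Sigma(y))\le h+\Sigma(y')\le e^{r'}(h+\Sigma(y)),\qquad e^{r'}=e^r-\frac h{h+b}(e^r-1).
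\]
Such bounds are preserved by inverses and sums. The images of $y,y'$ under the right side of (\ref{bulk}) are therefore at distance at most $r'<r$, which gives uniqueness. On the unit ball around $\bar y$ we have $r'\le(1-c)r$, so there is a solution within $O_\prec(T^{-1/2})$ of $\bar y$.

Finally, $P_X^\perp P_YP_X^\perp$ has the same non-zero eigenvalues as $P_YP_X^\perp P_Y$, namely the non-zero numbers among $1-s_k^2$, $k\le M$. By (\ref{R11}),
\[
\frac h\ii\la R_{11}\ra=\frac1T\sum_{k\le M}\frac{h^2}{h^2+s_k^2}+(1-n-m)\frac{h^2}{1+h^2}.
\]
Together with (\ref{approx}) this is (\ref{eta}). \qed

From now on $n+m\le1-\tau$. We record the properties of the program (\ref{edge}).

\begin{lemma}\label{convex}
(i) The admissible set is convex and stable under increasing $y$ or $s$. On it, $\Sigma^{-1}$ and $\Pi$ are concave and non-decreasing in $(y,s)$, $\partial_sF_i>0$, and $F_i\le s\la\Gamma_i\ra$.

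\noindent(ii) There is an interior point $(y,2)$ with $F_i\ge y_i+c$ for all $i$.

\noindent(iii) If $F(y^0,s)>y^0+\epsilon$ componentwise, with $\epsilon\ge0$, then there is $y>y^0$ with $F(y,s)=y+\epsilon$ at which the Perron root of $t$ is less than one.

\noindent(iv) At a feasible interior point with $s\le C$ we have $y_i\asymp1$, $\Sigma\asymp1$, $\|\Pi\|\le C$, $\Sigma^{1/2}\Pi\Sigma^{1/2}\le1-c$ and $t_{ij}\asymp1$.
\end{lemma}

\begin{proof}
(i) For every vector $w$,
\begin{align*}
w^\top\Sigma^{-1}w&=\min\{\av_iy_i\,w_i^\top C_iw_i:\ \av_iC_iw_i=w\},\\
w^\top\Pi w&=\min_{w'}\{w'^\top Kw'+(w-w')^\top\Sigma^{-1}(w-w')\}.
\end{align*}
These are minima of affine non-decreasing functions of $(y,s)$. Taking $w'=w$ gives $\Pi\le K$. Also $\partial_s\Pi=(1+K\Sigma)^{-1}(1+\Sigma K)^{-1}>0$.

(ii) On the inputs, apply Brouwer's theorem to the map $y\mapsto(\la U^{-1}\Gamma_i\ra)_i$, normalized to have mean one. By (\ref{cov}) its values have all entries $\asymp1$. At a fixed point $\la U^{-1}\Gamma_i\ra$ is proportional to $y_i$. The factor is $1/n$, because $\av_{i\le N}\la U^{-1}\Gamma_i\ra/y_i=1$. Do the same for the outputs. For $s=2$ we have $K\ge1$, so $\Pi\ge(1+\Sigma)^{-1}$, and a small constant multiple of $y$ has the required property.

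(iii) The iterates of $y\mapsto F(y,s)-\epsilon$ from $y^0$ increase and are bounded, so they converge to a solution $y>y^0$. Concavity gives $\partial_yF(y,s)(y-y^0)\le F(y,s)-F(y^0,s)<y-y^0$. The matrix $\partial F_i/\partial y_j=T^{-1}y_it_{ij}/y_j$ is non-negative and similar to $t$, so its Perron root is less than one.

(iv) We have $c\le y_i\le F_i\le C$, and the claims on $\Sigma$ and $\Pi$ follow from (\ref{Pi}). By (\ref{cov}) it remains to show that each block of $\Pi$ has Frobenius norm at least $c\sqrt T$. For the diagonal blocks this follows from $F_i\ge c$. The off-diagonal block is
\[
U^{-1}\big[U^{-1}+s-(V^{-1}+s)^{-1}\big]^{-1}(V^{-1}+s)^{-1}V^{-1},
\]
which has a bounded inverse.
\end{proof}

The probabilistic part of the proof concerns a wider class of matrices, in which $\Pi$ is given and $K,\Lambda$ are derived from it. Take $N+M$ vectors $x_i$ as in (\ref{conc}) and a bounded, invertible, real symmetric $\Pi$. Define $\Sigma,t,v,C_v,\kappa$ as above, with all $y_i=1$. We call these data a \emph{critical ensemble} if
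\begin{equation}\label{crit}
\Sigma^{1/2}\Pi\Sigma^{1/2}\le1-c,\qquad t_{ij}\ge c,\qquad tv=v .
\end{equation}
Its matrix is $H=Z^\top KZ-\Lambda$, where
\[
K=(\Pi^{-1}-\Sigma)^{-1},\qquad \Lambda_{ii}=\la\Pi C_i\ra-1 .
\]
Here $K=\Pi+\Pi\Sigma^{1/2}(1-\Sigma^{1/2}\Pi\Sigma^{1/2})^{-1}\Sigma^{1/2}\Pi$ is bounded. Put $\bar v=\av_iv_i$ and $\omega=\kappa^{1/3}/\bar v$. The next result is proved in the Appendix.

\begin{proposition}\label{TW}
In a critical ensemble $v_i\asymp1$ and $\kappa\asymp1$. Moreover:

\noindent(i) The $k$ lowest eigenvalues of $T^{2/3}H/\omega$ converge jointly in law to $-\mathfrak a_1,\dots,-\mathfrak a_k$.

\noindent(ii) Let $B$ be bounded, deterministic and real symmetric, with $\beta_B=\la\Pi B\Pi C_v\ra\ge c$. Jointly for finitely many fixed $e\in\R$, the number of negative eigenvalues of
\[
H+e\,\kappa^{1/3}\beta_B^{-1}T^{-2/3}Z^\top KBKZ
\]
converges in law to $\#\{j:\mathfrak a_j>e\}$.
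\end{proposition}

\paragraph{Proof of (c).}
Since $\partial_sF_i>0$, the Karush--Kuhn--Tucker conditions hold at the interior optimum. They give a non-zero $l\ge0$ with $l^\top\partial_yF=l^\top$ and $l_i(F_i-y_i)=0$. The entries of $\partial_yF$ are positive by Lemma~\ref{convex}(iv). Hence $l>0$, $F=y$, and the Perron root of $t$ is one. Dividing $x_i$ by $\sqrt{y_i}$ does not change the spans, so we may assume $y_i=1$.

Let $A=(1+\Sigma K)^{-1}C_v(1+K\Sigma)^{-1}$. Since $t_{ij}\asymp1$ we have $v_i\asymp1$, so $A\asymp1$ and $\beta=\la A\ra\asymp1$. Moreover
\[
\la KA\ra=\la(\Pi-\Pi\Sigma\Pi)C_v\ra=\av_iv_i-\av_i(tv)_i=0 .
\]
As $K$ has the eigenvalues $s_+\pm1$, each $T$ times, this forces $s_+\le1-c$. Thus $K^{-1}$ is bounded, and we have a critical ensemble with $\Lambda=0$. Apply Proposition~\ref{TW}(ii) with $B=K^{-2}$, for which $\beta_B=\beta$, and use (\ref{count}). \qed

\paragraph{Proof of (b).}
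Here constants may depend on $\epsilon\in(0,1)$. Take a feasible point with $s\le s_++\epsilon$ and the point of Lemma~\ref{convex}(ii), and average them with weights $1-\epsilon$ and $\epsilon$. By concavity the result is interior, with $s\le s_++3\epsilon$ and $F>y+\epsilon'$ for some constant $\epsilon'>0$. Increasing $s$ by at most $\epsilon$, we may assume $s\ne1$. Pass to the point given by Lemma~\ref{convex}(iii), which is still interior, and rescale so that $y_i=1$. Then $\la\Pi C_i\ra\ge1+c$ and the Perron root is less than one.

Now append $\delta T$ coordinates. On them let $\Pi=-I$, and let the $x_i$ have independent Gaussian entries of variance $b/T$. This adds $\delta b^2$ to each $t_{ij}$. Choose $b$ so that the Perron root becomes one, which requires $\delta b^2\le1/(n+m)$. The enlarged ensemble is critical. It has $\Lambda_{ii}\ge c-\delta b\ge c/2$ if $\delta$ is a small enough constant. Its matrix $K$ is negative on the new coordinates, so $Z^\top(J+s)Z\ge H+\Lambda$. By Proposition~\ref{TW}(i) this is positive with probability tending to one, and (\ref{count}) gives $s_1\le s_++4\epsilon$. \qed

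\section{Application: persistent inputs vs.\ persistent outputs}

The edge is regular if no series and no direction in time is exceptional. We use the following conditions, the first two for every fixed $\epsilon\in(0,1)$ and all large $T$.
\begin{itemize}
\item[(A)] For each $i$, at least $\tau\epsilon T$ series $j$ of the same panel satisfy $\la(\Gamma_i-\Gamma_j)^2\ra\le\epsilon^2$.
\item[(B)] There is a subspace of $\R^T$ of dimension at least $\tau\epsilon T$ on which $w^\top\Gamma_iw\ge(\|\Gamma_i\|-\epsilon)\|w\|^2$ for all $i$.
\item[(B$'$)] In a common orthonormal basis $\Gamma_i=\diag(f_i(k/T))_{k\le T}$, with uniformly Lipschitz $f_i$.
\end{itemize}
Condition (B$'$) covers arbitrary Lipschitz volatility profiles. Condition (B) holds, for a small enough $\tau$, for stationary series whose spectral densities are uniformly Lipschitz and peak at a common frequency $\lambda_0\in[0,\pi]$. Indeed $\|\Gamma_i\|-\Gamma_i$ is then bounded by the Toeplitz matrix with symbol $C\big||\lambda|-\lambda_0\big|$, and Szeg\H o's theorem applies. The peak is at zero whenever all autocorrelations are non-negative. For example, (A) and (B) hold for unit variance AR(1) series with coefficients in $[0,1-c]$ if, in each panel, the coefficients are evenly spread over an interval, or take finitely many values in positive proportions.

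\begin{proposition}\label{reg}
If (A) holds, together with (B) or (B$'$), the edge is regular.
\end{proposition}

\begin{proof}
Let $s_+<s\le3$. By Lemma~\ref{convex}(i) and (iii) there is $y$ with $F(y,s)=y$ and Perron root less than one. We show that $(y,s)$ is interior, uniformly in $s$. Letting $s\downarrow s_+$ along a subsequence then proves the claim.

Let $\mu_X,\mu_Y$ be the sums of $1/(Ty_i)$ over the two panels, so that $U\asymp\mu_X$ and $V\asymp\mu_Y$. From $y_i\le Cs$ we get $s\mu_X,s\mu_Y\ge c$. Put $\tilde K=\Sigma^{1/2}K\Sigma^{1/2}$ and $D=(1+\tilde K)^{-1}>0$. Then $\tilde\Pi=\Sigma^{1/2}\Pi\Sigma^{1/2}$ equals both $1-D$ and $D\tilde K$. The equation $F=y$ gives $\la\tilde\Pi_{11}\ra=n$ and $\la\tilde\Pi_{22}\ra=m$. Hence
\[
\la D_{11}\ra=1-n,\qquad\la D_{22}\ra=1-m,\qquad s\la D_{11}U\ra-s\la D_{22}V\ra=n-m,
\]
and so $\mu_X\asymp\mu_Y$. The bound on the Perron root gives
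\[
\la\tilde\Pi^2\ra=\av_i\av_jt_{ij}\le n+m\le1-\tau .
\]
But $\tilde K$ has $T$ eigenvalues above $c\mu_X$, so $\tilde\Pi$ has $T$ eigenvalues above $c\mu_X/(1+c\mu_X)$. Therefore $\mu_X\le C$. It follows that $\Sigma\asymp1$, $\la\Pi^2\ra\le C$ and $\la(\Sigma^{-1}+K)^{-2}\ra\le C$.

Since $\la\tilde\Pi_{11}\ra,\la\tilde\Pi_{22}\ra\ge\tau$, we have $t_{ij}\ge c/(y_iy_j)$ within each panel. Testing $t$ on the vector $1/y_i$, restricted to a panel, gives $\av_iy_i^{-2}\le C$. The series $j$ in (A) satisfy $y_j\le y_i+C\epsilon$, by $F=y$ and Cauchy--Schwarz. Thus $\tau\epsilon\le C(y_i+C\epsilon)^2$, and a small fixed $\epsilon$ gives $y_i\ge c$.

Next we find a number $\lambda$ such that $\Sigma^{-1}+K\ge\lambda$ and at least $\tau\epsilon T$ eigenvalues of $\Sigma^{-1}+K$ are at most $\lambda+C\epsilon$. Under (B$'$) this matrix is a direct sum of $2\times2$ blocks that are Lipschitz in $k/T$, and we take its least eigenvalue. Under (B), define $\bar\Sigma\ge\Sigma$ by replacing each $\Gamma_i$ with $\|\Gamma_i\|I$. It commutes with $\Sigma$, so $0\le\Sigma^{-1}-\bar\Sigma^{-1}\le C(\bar\Sigma-\Sigma)$. Take for $\lambda$ the least eigenvalue of $\bar\Sigma^{-1}+K$, which is a $2\times2$ matrix tensored with $I$. Apply the min-max principle to the lowest eigenvector of that $2\times2$ matrix tensored with the subspace in (B).

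In both cases the eigenvalues of $\Sigma^{-1}+K$ are positive, so the mean square bound gives $\lambda+C\epsilon\ge c\sqrt\epsilon$. A small fixed $\epsilon$ gives $\lambda\ge c$.
\end{proof}

Theorem~\ref{main}(c) therefore holds for all these models. It shows that the white threshold can fail with probability tending to one.

\begin{corollary}
Suppose all $\Gamma_i$ equal one matrix $\Gamma$ that satisfies (B) or (B$'$), and $\la\Gamma^2\ra-\la\Gamma\ra^2\ge c$. Then there is $c'>0$ such that $\mathbb P(s_k>\sqrt{\gamma_+}+c')\to1$ for every fixed $k$.
\end{corollary}

\begin{proof}
By concavity we may average the interior optimum within each panel. Then $U=u\Gamma$ and $V=u'\Gamma$ with $u,u'\asymp1$. The matrix $\tilde\Pi$ is the direct sum, over the eigenvalues $g$ of $\Gamma$, of
\[
\Psi(g)=gA(1+gA)^{-1},\qquad A=\begin{pmatrix}s_+u&\sqrt{uu'}\\ \sqrt{uu'}&s_+u'\end{pmatrix}.
\]
Feasibility says that the diagonal entries of $\Psi(g)$ have means at least $n$ and $m$. On the convex hull of the spectrum of $\Gamma$ we have $1+gA\asymp1$, so $\Psi''=-2A^2(1+gA)^{-3}$ has diagonal entries at most $-c$. The diagonal entries of $\Psi(\la\Gamma\ra)$ are thus at least $n+c$ and $m+c$. This means that $(y,s_+)$ is interior and feasible, with a fixed margin, for the white covariance $\la\Gamma\ra I$. So the white value of (\ref{edge}) is at most $s_+-c$. That value is at least $\sqrt{\gamma_+}-o(1)$, by Theorem~\ref{main}(a) and (b). Now apply Theorem~\ref{main}(c).
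\end{proof}

If also $n=m$, all $y_i$ may be taken equal, and the program has a single unknown. With $\mathfrak h(x)=\la x\Gamma(1+x\Gamma)^{-1}\ra$, the edge is the least $s$ for which
\[
\mathfrak h\big(\sigma(1+s)\big)+\mathfrak h\big(-\sigma(1-s)\big)\ge2n
\]
holds for some $\sigma>0$ with $\sigma(1-s)\|\Gamma\|<1$. For AR(1) series with coefficient $a$, the large $T$ limit is $\mathfrak h(x)=x/\sqrt{1+2bx+x^2}$, where $b=(1+a^2)/(1-a^2)$ is Bartlett's factor. Take $n=m=0.1$ and $a=1/2$. The edge moves from $0.60$ to about $0.70$. For the sample length $T=265$ of \cite{BLMP}, this is about six times the white Tracy--Widom scale.

\section{Conclusions and extensions}

Serial correlation changes the benchmark spectrum, its edge, and the scale of the fluctuations at the edge. At a regular edge it does not change their law. The test proposed in \cite{BLMP} can therefore be kept for persistent data, with the threshold $s_++\kappa^{1/3}\beta^{-1}T^{-2/3}e$, where $e$ is a Tracy--Widom quantile.

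Several questions are not settled here. We have taken the $\Gamma_i$ as known, whereas in practice they must be estimated well enough to locate $s_+$ within $o(T^{-2/3})$. At an irregular edge we have proved only the upper bound (b). Assumption (\ref{cov}) excludes unit roots and long memory. Finally, dependence within a panel enters our model only through instantaneous mixing, and general lead--lag structures remain to be treated.

\section*{Appendix: critical ensembles}

We prove Proposition~\ref{TW} by deforming a critical ensemble into a Wishart matrix. Throughout,
\[
\psi=T^{-1/3+1/100},\qquad \ell=1/(T\psi)=T^{-2/3-1/100}.
\]

\paragraph{The deformation.}
Since $t_{ij}\asymp1$ we have $v_i\asymp1$. Doeblin's argument for the stochastic matrix $t_{ij}v_j/(Tv_i)$ shows that
\begin{equation}\label{gap}
\text{$1-t$ has an inverse on $v^\perp$ that is bounded in the maximum norm.}
\end{equation}
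Let $C_{v^2}=\av_iv_i^2C_i$. The block matrix with rows $(\Sigma,C_v)$ and $(C_v,C_{v^2})$ is non-negative, so $C_v=\Sigma^{1/2}A$ with $A^\top A\le C_{v^2}$. By (\ref{crit}), $C_v\Pi C_v\le(1-c)C_{v^2}$. Since $\Pi C_v\Pi\ge0$ and $\av_iv_i^3=\la\Pi C_v\Pi C_{v^2}\ra$, we obtain $\kappa\ge c\av_iv_i^3$. Thus $\kappa\asymp1$.

Let $g_i$ be independent $N(0,I_T/T)$ vectors. For $\theta\in[0,1]$ put
\begin{equation}\label{path}
\Pi^\theta=\Pi\oplus(-I_T),\qquad x_i^\theta=r_\theta^{-1/4}\big(\sqrt{1-\theta}\,x_i\oplus\sqrt\theta\,g_i\big),
\end{equation}
where $r_\theta$ is the Perron root of the kernel $(1-\theta)^2t_{ij}+\theta^2$. We have $r_\theta\asymp1$ and $r_\theta\ge(1-\theta)^2$, so these ensembles are critical, uniformly in $\theta$. Note that $\Pi^\theta$ is constant. Denote $\theta$-derivatives by dots. Differentiating $tv=v$ gives
\begin{equation}\label{dot}
\dot tv=(1-t)\dot v,\qquad (v,\dot tv)=0 .
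\end{equation}
By (\ref{gap}), the derivatives of $C_i,K,\Lambda,v_i,\kappa,\omega$ are all bounded.

At $\theta=0$ we have the given $H$. At $\theta=1$, with $q=n+m$ and $W=(g_i^\top g_j)$,
\[
H=\frac{(1+\sqrt q)^2-W}{\sqrt q\,(1+\sqrt q)},\qquad \bar v=\sqrt q,\qquad\kappa=1+q^{-1/2}.
\]
We use two known facts about the Wishart matrix $W$.
\begin{itemize}
\item[(W1)] Its $k$ largest eigenvalues, centred at $(1+\sqrt q)^2$ and divided by $(1+\sqrt q)(1+q^{-1/2})^{1/3}T^{-2/3}$, converge to $\mathfrak a_1,\dots,\mathfrak a_k$ \cite{J01,Sosh}. This is Proposition~\ref{TW}(i) at $\theta=1$.
\item[(W2)] For $w$ near $(1+\sqrt q)^2$ with $|\im w|\ge T^{-9/10}$, the diagonal entries of $(W-w)^{-1}$ equal the Mar\v cenko--Pastur Stieltjes transform up to $O_\prec((T|\im w|)^{-1/2})$ \cite{BEKYY}. That transform is $-1/(\sqrt q(1+\sqrt q))+O(|w-(1+\sqrt q)^2|^{1/2})$.
\end{itemize}

\paragraph{The observable.}
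Let $f$ be the distribution function whose density is proportional to $\prod_{j\le300}(x^2+j^2)^{-1}$. By partial fractions $f'(x)=\sum_jb_j\,j/(\pi(x^2+j^2))$, with real $b_j$ such that $\sum b_j=1$ and $\sum jb_j=0$. Define
\[
\mathcal N(E)=\Tr f\Big(\frac{E-H/\omega}{\ell}\Big)=-\frac1\pi\sum_jb_j\im\Tr\log\big(H-\omega(E+\ii j\ell)\big).
\]
Up to $O(1/T)$, this lies between the numbers of eigenvalues of $H/\omega$ below $E-T^{-2/3-1/200}$ and below $E+T^{-2/3-1/200}$. Proposition~\ref{TW}(i) is therefore equivalent to the joint convergence of $\mathcal N(-eT^{-2/3})$ to $\#\{j:\mathfrak a_j>e\}$, for finitely many fixed $e$. Each value of the joint characteristic function of these variables is the expectation of
\begin{equation}\label{F}
\mathcal F=\exp\Big(-\frac12\sum_z\nu_z\Tr\log(H-z)\Big),\qquad\sum_z\nu_z=\sum_z\nu_zz=0 .
\end{equation}
Here $z$ runs over the points $\omega(-eT^{-2/3}\pm\ii j\ell)$, the $\nu_z=-\nu_{\bar z}$ are fixed real numbers, and $|\mathcal F|=1$. We must show that $\E\mathcal F$ is the same at $\theta=0$ and $\theta=1$, up to $o(1)$.

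\paragraph{Resolvent estimates.}
We need the following $L^r$ form of an inequality of Bousquet, Klochkov and Zhivotovskiy \cite{BKZ}, and we recall their argument. Let $f_1,\dots,f_D$ be functions of independent variables $x_1,\dots,x_D$, let $\E_i$ integrate over $x_i$, and let $r\ge2$. Suppose $\E_if_i=0$, $\|f_i\|_{L^r}\le A$, and $\|f_i-\E_jf_i\|_{L^r}\le A'$ for $j\ne i$. Then
\begin{equation}\label{bkz}
\Big\|\sum f_i\Big\|_{L^r}\le C_r\big(\sqrt D\,A+DA'\log 2D\big).
\end{equation}
To see this, assume $D=2^k$. Obtain $f_i^l$ from $f_i$ by integrating over the variables other than $x_i$ in the dyadic block of size $2^l$ containing $i$. Burkholder's inequality gives $\|f_i^l-f_i^{l+1}\|_{L^r}\le C2^{l/2}A'$. Within one block these differences are independent and centred, given the variables outside it, so their sum has norm at most $C2^lA'$. Sum over blocks and over $l<k$. The remaining terms $f_i^k$ are independent and centred.

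\begin{lemma}\label{local}
In a critical ensemble, let $|z|\le C\psi^2$ and $|\im z|\ge c\ell$. Form $G$ and $R$ as in (\ref{HGR}), with $K$ replaced by any deterministic real symmetric $K'$ such that $\|K'-K\|\le C\psi^2$. Put $u_i=1-G_{ii}$, $p=(v,u)$ and $\Delta(B)=\la(R-\Pi)B\ra$. Then, for bounded deterministic $B$,
\begin{gather*}
u_i\prec\psi,\qquad\av_iu_i=\bar vp+O_\prec(\psi^2),\\
\|R\|_2\prec T\psi,\qquad\Delta(B)=p\la\Pi B\Pi C_v\ra+O_\prec(\psi^2).
\end{gather*}
The second line also holds with $R^{(i)}$ in place of $R$.
\end{lemma}

\begin{proof}
\emph{Step 1: a self-improving bound.} Suppose that $\max_i|u_i|\prec\vartheta$ on some event, where $\psi\le\vartheta\le T^{-1/20}$ is deterministic. We work on that event and put $\varphi=\sqrt{\psi\vartheta}$. We have $\|G\|_2^2=\im\Tr G/\im z\prec T^2\varphi^2$, so $\|R\|_2\prec T\varphi$. By interlacing, the same holds after deleting one or two columns. Each deletion changes $R$ by a matrix of rank one and norm $O_\prec(1/\ell)$. Hence (\ref{conc}) gives
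\[
\varepsilon_i(B):=x_i^\top R^{(i)}Bx_i-\la RBC_i\ra\prec\varphi .
\]
Let $\bar\varphi\le\varphi$ be such that $\av_iw_i\varepsilon_i(B)\prec\bar\varphi$ for all bounded deterministic $w_i$ and $B$. Put $\mathcal E=\bar\varphi+\vartheta\varphi+\vartheta^3\ge\psi^2$.

With $\Pi'=(1+K'\Sigma)^{-1}K'=\Pi+O(\psi^2)$, equation (\ref{master}) reads
\begin{equation}\label{Delta}
\Delta(B)=\la(\Pi'-\Pi)B\ra+\av_j\big[u_j\la RB\Pi'C_j\ra-(1-u_j)\varepsilon_j(B\Pi')\big].
\end{equation}
A bound $\Delta(B)\prec A$ for all bounded $B$ thus improves to $\Delta(B)\prec\vartheta(1+A)$. Starting from $A=T$, finitely many steps give $\Delta(B)\prec\vartheta$. Substituting (\ref{Delta}) into itself once, we get
\begin{equation}\label{Delta2}
\Delta(B)=\av_j\la\Pi B\Pi C_j\ra u_j+\av_j\av_k\la\Pi B\Pi C_j\Pi C_k\ra u_ku_j+O_\prec(\mathcal E).
\end{equation}
By (\ref{schur}), $u_i/(1-u_i)=\Delta(C_i)+\varepsilon_i(I)-z$. With the symmetric tensor $t_{ijk}=\la\Pi C_i\Pi C_j\Pi C_k\ra$, this gives
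\begin{equation}\label{quad}
((1-t)u)_i=\av_j\av_kt_{ijk}u_ju_k-u_i^2+\varepsilon_i(I)+O_\prec(\mathcal E).
\end{equation}
By (\ref{gap}), $u_i=pv_i+O_\prec(\vartheta^2+\varphi)$. Pairing (\ref{quad}) with $v$ then gives $\kappa p^2\prec\mathcal E$. We conclude that $\max_i|u_i|\prec\sqrt{\mathcal E}$.

\emph{Step 2: continuity.} Take $\vartheta=T^{-1/20}$ and $\bar\varphi=\varphi$, so that $\sqrt{\mathcal E}\le CT^{-3/40}$. The event $T^{-1/16}<\max_i|u_i|\le T^{-1/20}$ then has probability smaller than any power of $T$. Keeping $z$ fixed, follow (\ref{path}) from $\theta=1$ to $\theta=0$, and then the segment from $K$ to $K'$. Along this path the $u_i$ have Lipschitz constant $O_\prec(\ell^{-2})$. At the start $u_i\prec\psi^{1/2}$, by (W2). A union bound over a grid of mesh $T^{-3}$ gives $\max_i|u_i|\prec T^{-1/16}$ at the end, with no restriction to an event.

\emph{Step 3: averaging.} Suppose now that $\max_i|u_i|\prec\vartheta$ without restriction. By (\ref{schur}) and Step 1, $1/G^{(i)}_{jj}=1+O_\prec(\vartheta)$. By (\ref{conc}) and (\ref{schur}), the rank one matrices $R-R^{(i)}$ and $R^{(i)}-R^{(ij)}$ have norm $O_\prec(T\varphi^2)$. So
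\[
f_i=x_i^\top R^{(i)}Bx_i-\la R^{(i)}BC_i\ra
\]
differs by $O_\prec(\varphi^2)$ both from $\varepsilon_i(B)$ and from its analogue with $R^{(ij)}$, which does not depend on $x_j$. By (\ref{bkz}) we may take $\bar\varphi=\varphi^2$. Step 1 now replaces $\vartheta$ by $\max(\vartheta^{3/4}\psi^{1/4},\vartheta^{3/2})$. Iterating gives $u_i\prec\psi$, and we may take $\vartheta=\psi$, so that $\mathcal E\le3\psi^2$.

By (\ref{gap}), a bounded deterministic vector is of the form $w=(w,v)v+(1-t)w'$ with $w'$ bounded. Pairing (\ref{quad}) with $w'$ gives $(w,u)=(w,v)p+O_\prec(\psi^2)$. With (\ref{Delta2}) and the bound on $R-R^{(i)}$, this proves the remaining claims.
\end{proof}

\paragraph{Reduction to Gaussian innovations.}
We replace the $\xi_i$ by standard Gaussian sequences, one series at a time. Lemma~\ref{local} applies to all the intermediate ensembles. Fix $i$, and put $A^z=L_i^\top R^{(i)}(z)L_i$ and $A^0=L_i^\top\Pi L_i$. Then $\|A^z\|_2\prec T\psi$ and $\|A^0\|_2\le C\sqrt T$. We claim that
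\begin{equation}\label{entries}
\max_{k,l}|A^z_{kl}|\prec T\psi^2,\qquad\Big(\sum_k|A^z_{kk}-A^0_{kk}|^2\Big)^{1/2}\prec T\psi^2\le\sqrt T .
\end{equation}
For the first bound, apply Lemma~\ref{local} to the rank one matrices $B$ formed from two columns of $L_i$. At most $CT^3$ columns have norm above $1/T$, and for the others it is enough that $\|R^{(i)}\|\prec T$. For the second, take $B=L_i\diag(\sigma_k)L_i^\top$ with signs $\sigma_k$. This gives
\[
\sum_k\sigma_k\big(A^z-A^0-pL_i^\top\Pi C_v\Pi L_i\big)_{kk}\prec T\psi^2,
\]
uniformly in the signs. Average the square over independent random signs, using Minkowski's inequality. The term containing $p$ has Frobenius norm $O_\prec(\psi\sqrt T)$, so (\ref{entries}) follows.

By (\ref{schur}), $1/G_{ii}(z)=1+d_z+f_z$, where $d_z\prec\psi$ is independent of $\xi_i$ and $f_z=T^{-1}(\xi_i^\top A^z\xi_i-\Tr A^z)\prec\psi$. Therefore
\[
\mathcal F=\mathcal F^{(i)}\prod_z(1+d_z+f_z)^{-\nu_z/2}=\mathcal F^{(i)}\mathcal P(d+f)+O_\prec(\psi^4),
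\]
where $\mathcal P$ is the cubic Taylor polynomial of the product. Its quadratic coefficients sum to zero, since $\sum\nu_z=0$.

We compare the moments of the $f_z$, given the other series, for the two laws of $\xi_i$. The first moments vanish. With $c_{4,k}$ the fourth cumulant of $\xi_{ik}$, the second moments differ by
\[
T^{-2}\sum_kc_{4,k}A^z_{kk}A^{z'}_{kk}=T^{-2}\sum_kc_{4,k}(A^0_{kk})^2+O_\prec(T^{-1/2}\psi^2).
\]
The main term is $O(1/T)$ and does not depend on $z,z'$. It cancels in the quadratic part of $\mathcal P$ and contributes $O_\prec(\psi/T)$ to the cubic part.

The third moments differ by terms containing a cumulant of order at least three. These are $T^{-3}$ times sums, with bounded weights, of
\[
A_{kk}A'_{kk}A''_{kk},\qquad A_{kk}A'_{kl}A''_{kl},\qquad A_{kl}A'_{kl}A''_{kl},\qquad A_{kk}A'_{kl}A''_{ll},
\]
where $A,A',A''$ are among the $A^z$. The first three sums are at most $C\max|A_{kl}|\,\|A'\|_2\|A''\|_2\prec T^3\psi^4$. In the last one the weight factorizes, so by (\ref{entries}) the sum is $O_\prec(T\|A'\|)=O_\prec(T^2\psi)$. Summing over $i$, the total change in $\E\mathcal F$ is $O_\prec(T^{1/2}\psi^2+T\psi^4+\psi)=o(1)$. From now on the $x_i$ are Gaussian.

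\paragraph{Replica identities.}
Fix $\theta$ and drop it from the notation. Suppose for a moment that the $\nu_z$ are positive integers. Take a set of indices $a$, of which $\nu_z$ have $z_a=z$. For each $a$ take commuting indeterminates $\Phi_a=(\phi_a,\chi_a)$, with as many components as the two blocks of
\[
\mathcal L_a=\begin{pmatrix}K^{-1}&Z\\ Z^\top&\Lambda+z_a\end{pmatrix},\qquad
\mathcal L_a^{-1}=\begin{pmatrix}R&KZG\\ GZ^\top K&-G\end{pmatrix}(z_a).
\]
Let $\W$ be the linear form on polynomials in the $\Phi_a$ given by Wick's rule, with $\W(\Phi_a\Phi_b^\top)=\delta_{ab}\mathcal L_a^{-1}$. Let $\partial$ be a derivative acting on the $\mathcal L_a$, and put $\mathsf D=-\frac12\sum_a\Phi_a^\top(\partial\mathcal L_a)\Phi_a$. For $P$ with constant coefficients, Wick's rule gives
\begin{equation}\label{wick}
\W(P\,\mathcal L_a\Phi_a)=\W(\nabla_{\Phi_a}P),\qquad\partial\W(P)=\W(P\mathsf D)-\W(P)\W(\mathsf D).
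\end{equation}

We only use expressions in which all the indices $a$ are summed. Each Wick pairing joins these indices into loops, and each loop yields a sum $\sum_z\nu_z(\cdots)$. So $\W$ of such an expression is a polynomial in the $\nu_z$, and we \emph{define} it for all $\nu$ by this polynomial. For fixed $Z$, the summed forms of (\ref{wick}) are polynomial identities valid for all positive integers, hence for all $\nu$.

We now return to the values of $\nu$ in (\ref{F}), and only then average over $Z$. Write $\lb P\rb=\E[\mathcal F\,\W(P)]$. Since $\det\mathcal L_a=\pm\det(H-z_a)/\det K$ and $\sum\nu_z=0$, we have $\partial\mathcal F=\mathcal F\,\W(\mathsf D)$. Thus
\begin{equation}\label{deriv}
\partial\big(\mathcal F\,\W(P)\big)=\mathcal F\,\W(P\mathsf D).
\end{equation}
In particular $\nabla_{x_i}$ acts as multiplication by $-\sum_b\chi_{bi}\phi_b$. By Gaussian integration by parts, a single explicit factor $x_i$ inside $\lb\cdot\rb$ may be replaced by $-T^{-1}C_i\sum_b\chi_{bi}\phi_b$.

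Introduce the matrices
\[
Q[B]_{ab}=T^{-1}\phi_a^\top B\phi_b-\la\Pi B\ra\delta_{ab},\qquad(S_i)_{ab}=\chi_{ai}\chi_{bi},\qquad\zeta=\diag(z_a),
\]
and write $\tr$ for the trace over $a$. By (\ref{F}), $\tr1=\tr\zeta=0$. A \emph{word} is a product of boundedly many letters $Q[B]$, of degree one, and $\zeta$, of degree two, where the $B$ are bounded and deterministic. A \emph{combination} is a linear combination of words with deterministic coefficients of bounded total absolute value.

Let $P$ be a product of boundedly many traces of words, of total degree $k$, with at most one letter $S_i$ inserted. We claim that
\begin{equation}\label{size}
\lb P\rb\prec\psi^k .
\end{equation}
Indeed, a pairing arranges the letters $Q$ into cycles, together with one chain joining the two factors $\chi$ if $S_i$ is present. We use Lemma~\ref{local}. A letter paired with itself, combined with its subtracted constant, gives $\Delta(B)\prec\psi$. A cycle of length $l\ge2$ is at most $C\max_z(\|R\|_2/T)^l\prec\psi^l$. An empty chain gives $-G_{ii}\prec1$. A chain through $l\ge1$ letters is $O_\prec(T^{-l}\cdot T\psi^2\cdot(T\psi)^{l-1})=O_\prec(\psi^{l+1})$, because $\|Ge_i\|^2=\im G_{ii}/\im z\prec T\psi^2$. Each $\zeta$ gives $O(\psi^2)$. This proves (\ref{size}).

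Call a combination $A$ \emph{negligible} if $\lb\tr AA'\rb\prec\psi^4$ for all combinations $A'$. By cyclicity of the trace, this property survives multiplication by a combination on either side. Write $O_k$ for a combination of words of degree at least $k$ plus a negligible one. Then $O_kO_l=O_{k+l}$ and $\lb\tr O_4\rb\prec\psi^4$. Put
\[
\sq_i=Q[C_i]-\zeta,\qquad\su_i=\sq_i-\sq_i^2+\sq_i^3,\qquad\sfp=\av_iv_i\su_i .
\]

Let $A$ be a combination. Apply the first identity in (\ref{wick}), in the component $\chi_{ai}$, to $P=\sum_bA_{ab}\chi_{bi}$. Sum over $a$ and integrate $x_i$ by parts. Since $\Lambda_{ii}=\la\Pi C_i\ra-1$, the result is
\[
\lb\tr S_i(1+\sq_i)A\rb=-\lb\tr A\rb .
\]
Replace $A$ by $(1-\su_i)A$, and use $(1+\sq_i)(1-\su_i)=1-\sq_i^4$ and (\ref{size}):
\begin{equation}\label{chi}
\lb\tr(1+S_i)A\rb=\lb\tr\su_iA\rb+O_\prec(\psi^4).
\end{equation}

Next apply the same identity, in the components $\phi_a$, to the vector $T^{-1}\sum_bA_{ab}\Pi B^\top\phi_b$. Sum over components and over $a$, and integrate by parts. Since $\Pi K^{-1}=1-\Pi\Sigma$,
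\[
\lb\tr Q[B]A\rb=\av_j\lb\tr\big(\la\Pi B\Pi C_j\ra+Q[B\Pi C_j]\big)(1+S_j)A\rb+T^{-1}\lb P'\rb .
\]
Here $P'$ collects the terms in which the derivative falls on $A$. It is a bounded linear combination of products of one or two traces of words. Its terms of degree zero vanish because $\tr1=0$. Hence $T^{-1}\lb P'\rb\prec\psi/T\le\psi^4$. By (\ref{chi}),
\[
Q[B]=\av_j\big(\la\Pi B\Pi C_j\ra+Q[B\Pi C_j]\big)\su_j+O_4 .
\]
Substituting this into itself gives the analogue of (\ref{Delta2}):
\begin{equation}\label{Q}
Q[B]=\av_j\la\Pi B\Pi C_j\ra\su_j+\av_j\av_k\la\Pi B\Pi C_j\Pi C_k\ra\su_k\su_j+O_3 .
\end{equation}

Take $B=C_i$, and note that $Q[C_i]=\su_i+\su_i^2+\zeta+O_3$. First, $(1-t)\su=O_2$, so (\ref{gap}) gives $\su_i=v_i\sfp+O_2$. Inserting this in the quadratic terms,
\begin{equation}\label{star}
((1-t)\su)_i=\big(\av_j\av_kt_{ijk}v_jv_k-v_i^2\big)\sfp^2-\zeta+O_3 .
\end{equation}
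Pairing with $v$ we get
\begin{equation}\label{loop}
\kappa\sfp^2+\bar v\zeta=O_3 .
\end{equation}

\paragraph{Proof of Proposition~\ref{TW}(i).}
Along (\ref{path}), the derivative of $K^{-1}$ is $-\av_i\dot C_i$, that of $\Lambda_{ii}$ is $\la\Pi\dot C_i\ra$, and $\dot\zeta=(\dot\omega/\omega)\zeta$. The change in the law of $x_i$ acts on $\mathcal F$ as $(2T)^{-1}\Tr(\dot C_i\nabla_{x_i}^2)$. Using (\ref{deriv}) and $\tr1=\tr\dot\zeta=0$, and then (\ref{chi}),
\[
\frac2T\frac{d}{d\theta}\E\mathcal F=\av_i\lb\tr(Q[\dot C_i]-\dot\zeta)(1+S_i)\rb
=\av_i\lb\tr(Q[\dot C_i]-\dot\zeta)\su_i\rb+O_\prec(\psi^4).
\]
By (\ref{Q}) and cyclicity, the averaged trace on the right equals, up to $\tr O_4$,
\begin{equation}\label{sum}
\tfrac12\av_i\av_j\dot t_{ij}\tr\su_i\su_j
+\tfrac13\big(\av_i\av_j\av_k\dot t_{ijk}v_iv_jv_k\big)\tr\sfp^3-\bar v\tr\dot\zeta\sfp .
\end{equation}
Since $\su_i-v_i\sfp=O_2$, relations (\ref{dot}) turn the first term, again up to $\tr O_4$, into
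\[
\av_i(\dot tv)_i\tr\sfp\su_i=\av_i\dot v_i\tr\sfp((1-t)\su)_i .
\]
Insert (\ref{star}), and recall that $\kappa=\av_iv_i^3-\av_i\av_j\av_kt_{ijk}v_iv_jv_k$. Then (\ref{sum}) becomes
\[
-\tr\sfp\Big(\frac{\dot\kappa}3\sfp^2+\frac{d}{d\theta}(\bar v\zeta)\Big)
=-\frac{\dot\kappa}{3\kappa}\tr\sfp\,(\kappa\sfp^2+\bar v\zeta),
\]
because $\bar v\zeta$ is proportional to $\bar v\omega=\kappa^{1/3}$. By (\ref{loop}) this is $\tr O_4$. Therefore $\frac d{d\theta}\E\mathcal F\prec T\psi^4=T^{-1/3+1/25}$, uniformly in $\theta$. Integrating over $\theta$ and using (W1) proves (i). \qed

\paragraph{Proof of Proposition~\ref{TW}(ii).}
For $|\delta|\le CT^{-2/3}$ put
\[
H_\delta=H+\delta Z^\top KBKZ-\delta\beta_B/\bar v .
\]
Lemma~\ref{local} applies to $G=(H_\delta-z)^{-1}$, with $K'=K+\delta KBK$ and a shifted $z$. Let $B'=(1+\delta BK)^{-1}B(1+\delta KB)^{-1}=B+O(\delta)$. Then
\begin{align*}
\frac1T\frac d{d\delta}\Tr\log(H_\delta-z)&=\la B'(K'-R)\ra-\frac{\beta_B}{\bar v}\av_i(1-u_i)\\
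&=\text{a real number}-p\beta_B+\beta_Bp+O_\prec(\psi^2).
\end{align*}
Replacing $H$ by $H_\delta$ thus changes $\mathcal N(E)$ by $O_\prec(T\psi^4)=o(1)$, for $|E|\le CT^{-2/3}$.

For $\delta=e\kappa^{1/3}\beta_B^{-1}T^{-2/3}$, the number in (ii) is the number of eigenvalues of $H_\delta/\omega$ below $-eT^{-2/3}$. For every fixed $\epsilon>0$ it therefore lies between $\mathcal N(-(e+\epsilon)T^{-2/3})$ and $\mathcal N(-(e-\epsilon)T^{-2/3})$, up to errors tending to zero in probability. Apply (i) and let $\epsilon\to0$. \qed

\end{document}
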